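\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{Estimating the Jacobian matrix from noisy sample values with a bounded number of nearest neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the Jacobian matrix estimator of Latr\'emoli\`ere, Narayanappa and Vojt\v{e}chovsk\'y converges on noisy data, and whether other weights in its loss function could cancel the noise. For $n$ uniformly random points of a $d$-dimensional torus, each paired with its $k=o(n)$ nearest neighbors, the original loss yields convergence exactly when $d\ge3$, or $d=2$ and $k/\sqrt{\log n}\to\infty$. Our main result is that for fixed $k$, every choice of nonnegative weights, however it depends on the positions of the points, leaves an error of order at least $n^{1/d-1/2}$. In dimension two, weights that yield convergence exist if and only if $k\to\infty$.

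The obstruction is geometric. Weights cancel the noise when they form a system of tensions in equilibrium. We prove that, in every dimension, a large random nearest neighbor graph carries no such system: its points can be displaced, in mean square by a bounded multiple of their spacing, so that every edge at least doubles in length.
\end{abstract}

\section{Introduction}

\subsection{The problem}

The algorithm of \cite{LNV} trains a neural network $\widehat J$ to estimate the Jacobian matrix $J$ of a function $F$ from sample values $Y_x$. Its loss is the average of
\begin{equation}\label{Eq:Original}
  \frac{|Y_y-Y_x-\widehat J(x)(y-x)|^2}{|y-x|^2}
\end{equation}
over the pairs in which $y$ is one of the $k$ nearest neighbors of $x$. Convergence is proved in \cite{LNV} for exact values $Y_x=F(x)$. Noise is treated only by experiment: for the function $x_1x_2$, noise of standard deviation $0.01$ raises the reported error from $0.42$ to $8.06$ percent.

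If $k$ is fixed and the sample grows, neighbors get closer and each difference quotient gets noisier. On the other hand, the noise at a point enters several pairs, which point in different directions, so its contributions can cancel. Cancellation at a point amounts to $d$ linear equations, and there are $k$ pairs per point whose weights we may choose. With $d=2$ and $k=30$, as in most experiments of \cite{LNV}, there seems to be ample room. We therefore ask: \emph{can the training pairs be weighted so that the noise cancels?}

We show that for fixed $k$ they cannot, even approximately. The proof rests on two ideas:
\begin{itemize}
\item if the weights are read as tensions in the edges of the nearest neighbor graph, the error of $\widehat J$ is bounded below by the unbalanced force at the vertices;
\item a single large gap in the sample allows all edges in a much larger region to be stretched at once, which rules out equilibrium.
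\end{itemize}
Table \ref{Tb:Summary} summarizes the consequences for convergence.

\begin{table}[!ht]
\centering
\caption{Uniform convergence from noisy values, for $k=o(n)$ and under Assumptions \ref{bias-ass}--\ref{training-ass}.}\label{Tb:Summary}
\begin{tabular}{lll}
\toprule
dimension & the loss \eqref{Eq:Original} & best nonnegative weights\\
\midrule
$d=1$ & never & not for $k\le c\log n$, but for $k\ge C\log n$\\
$d=2$ & if and only if $k/\sqrt{\log n}\to\infty$ & if and only if $k\to\infty$\\
$d\ge3$ & always & always\\
\bottomrule
\end{tabular}
\end{table}

\section{Related results}

\subsection{Learning derivatives from pairs of points}

Mukherjee and Zhou \cite{MZ} prove convergence under noise for a loss based on linear approximations, using all pairs of points with Gaussian weights. A network is trained on an unnormalized loss of this kind in \cite{EGL}. Ausset, Cl\'emen\c{c}on and Portier \cite{ACP} fit the gradient separately at each point from its $k$ nearest neighbors, and reach the minimax rate with $k$ of order $n^{4/(4+d)}$. The convergence results of \cite{MZ,ACP} use a growing number of neighbors per point. They do not address whether a network, which pools information over the whole domain, can manage with a bounded number.

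\subsection{Graphs under tension}

The closest geometric results are planar. Connelly, Rybnikov and Volkov \cite{CRV} show that the infinite triangular lattice supports no tension once its edges are deleted independently with any positive probability. Menshikov, Rybnikov and Volkov \cite{MRV} show the same for a membrane with Poisson holes. The idea that a rare large hole destroys tension far away comes from these papers and from bootstrap percolation. Particular planar meshes without positive equilibrium weights appear in \cite{WMKG} as an obstruction to discretizing the Laplacian.

We also borrow several tools. The duality between tensions and expansive motions is classical \cite{RW,CDR}, and the equilibrium weights on the Delaunay graph go back to \cite{CFL}. Our radial profile is modeled on Carleman weights. The field in Lemma \ref{Lm:Sparse} is the one behind the monotonicity formula for varifolds \cite{Allard}, and we combine it with a standard multiscale argument from percolation theory.

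\medskip

The statistical question requires more than the absence of an exact equilibrium. We prove \emph{a lower bound on the distance from equilibrium, of the correct order in $n$, for all weightings of a random nearest neighbor graph, in every dimension}. To our knowledge, even its qualitative form is new for these graphs.

\section{Preliminaries}

\subsection{The sample}

To avoid boundary effects we work on the torus $U=\R^d/\Z^d$, where $y-x$ denotes the shortest vector from $x$ to $y$. The sample $X$ is a Poisson process of intensity $n$, that is, a Poisson($n$) number of independent uniform points. We take $F:U\to\R$ continuously differentiable and scalar valued, so that $J=\nabla F$. We observe $Y_x=F(x)+\epsilon_x$, where, given $X$, the $\epsilon_x$ are independent centered Gaussians with a fixed variance $\sigma^2>0$.

Throughout, $k=k(n)\ge1$ and $k/n\to0$. Let $D$ be the set of pairs $(x,y)$ such that $y$ is among the $k$ nearest neighbors of $x$ in $X\setminus\{x\}$. We call these pairs \emph{edges} and also view them as segments. We will often use that
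\begin{equation}\label{Eq:Ball}
  \text{for $(x,y)\in D$, the open ball $B(x,|y-x|)$ contains at most $k$ sample points.}
\end{equation}
In particular, the length $h$ of the longest edge tends to $0$ in probability.

Positive constants $c,C$ depend only on $d$ unless stated otherwise. We write $A\lesssim A'$ if $A/A'$ is bounded in probability as $n\to\infty$. ``With high probability'' means with probability tending to $1$. We use the following standard facts.
\begin{itemize}
\item Every point belongs to at most $Ck$ edges, by the cone argument of \cite{Stone}.
\item (Mecke formula \cite{LP}.) The expectation of a sum over $m$-tuples of distinct sample points is $n^m$ times the integral over $U^m$ of the expected summand, computed with the $m$ points added to $X$.
\item (Poincar\'e inequality \cite{LP}.) If adding one point changes a square integrable function of $X$ by at most $a$, then its variance is at most $na^2$.
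\item A Poisson variable $P$ of mean $\mu$ satisfies $\Prob(P\le j)\le e^{j-\mu/2}$ and $\Prob(P\ge j)\le e^{(e-1)\mu-j}$.
\end{itemize}

\subsection{Weighted losses}

A \emph{weighting} is a family of numbers $w_{xy}\ge0$ that vanish outside $D$, depend measurably on $X$ but not on the noise, and are normalized by $\sum w_{xy}|y-x|^2=1$. Its loss function is
\[
  \Loss(A)=\sum_{(x,y)\in D}w_{xy}\bigl(Y_y-Y_x-\inner{A(x)}{y-x}\bigr)^2,\qquad A:U\to\R^d.
\]
The loss \eqref{Eq:Original} corresponds to the \emph{standard weighting} $w_{xy}=|D|^{-1}|y-x|^{-2}$. Imposing the radius $r_{max}$ of \cite{LNV}, discarding close pairs, and removing the denominator all give other weightings.

The \emph{force} at $x\in X$ and the \emph{imbalance} of the weighting are
\[
  f_x=\sum_y(w_{xy}+w_{yx})(y-x),\qquad \nu=\Bigl(\sum_{x\in X}|f_x|^2\Bigr)^{1/2}.
\]
Collecting terms shows that for any real numbers $a_x$,
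\begin{equation}\label{Eq:Parts}
  \sum_{(x,y)\in D}w_{xy}(a_y-a_x)(y-x)=-\sum_{x\in X}a_xf_x.
\end{equation}

We call a sequence of weightings \emph{regular} if it is spread evenly over points and directions, in the sense that
\[
  \beta^2=\sum_x\Bigl(\sum_yw_{yx}|y-x|^2\Bigr)^2\to0,\qquad
  M(\phi)=\sum_{(x,y)\in D}w_{xy}\phi(x)(y-x)(y-x)^\top\to\frac Id\int_U\phi
\]
in probability, for every Lipschitz function $\phi$.

\subsection{The assumptions}

As in \cite{LNV}, the error is measured uniformly: $\err=\sup_U|\widehat J-J|$. The first assumption says that the output bias has been trained.

\begin{assumption}\label{bias-ass}
We have $\Loss(\widehat J)\le\Loss(\widehat J+b)$ for every $b\in\R^d$.
\end{assumption}

The loss is convex in $b$. So this holds at every critical point of the loss, for any network with an affine output layer and a free output bias, such as the one in the code of \cite{LNV}. \emph{Our lower bounds use no other assumption.}

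For convergence we need two more, which play the roles of Assumptions 1, 2 and 4 of \cite{LNV}. The next one holds when $F$ is smooth and the network has a fixed geometry, smooth periodic input features, swish activations and bounded weights.

\begin{assumption}\label{smooth-ass}
The partial derivatives of $J$ and $\widehat J$ of orders $1,\dots,d+1$ are continuous and bounded by a constant $L$ independent of $n$.
\end{assumption}

The last assumption says that the network fits the data nearly as well as the true Jacobian matrix does.

\begin{assumption}\label{training-ass}
We have $\Loss(\widehat J)\le\Loss(J)+\eta^2$, where $\eta\to0$ in probability.
\end{assumption}

\section{The imbalance governs convergence}

\begin{lemma}\label{Lm:Lower}
Under Assumption \ref{bias-ass}, every weighting satisfies $\Prob(\err<s\sigma\nu\mid X)\le s\sqrt d$ for all $s>0$. In particular, $\err\gtrsim\nu$.
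\end{lemma}
\begin{proof}
Differentiating $\Loss(\widehat J+b)$ at $b=0$ and using \eqref{Eq:Parts}, we get
\[
  \sum w_{xy}\inner{\widehat J(x)-J(x)}{y-x}(y-x)=b_0-\sum_x\epsilon_xf_x,
\]
where $b_0$ depends only on $F$ and $X$. The left side has norm at most $\err$. Given $X$, some coordinate of the right side is Gaussian with standard deviation at least $\sigma\nu/\sqrt d$. Bounding its density proves the claim.
\end{proof}

\begin{lemma}\label{Lm:Criterion}
For regular weightings and under Assumptions \ref{bias-ass}--\ref{training-ass}, $\err\to0$ in probability if and only if $\nu\to0$ in probability.
\end{lemma}
\begin{proof}
Necessity follows from Lemma \ref{Lm:Lower}. For sufficiency, let constants depend on $L$, put $G=\widehat J-J$, and define
\[
  \mathcal Q(G)=\sum w_{xy}\inner{G(x)}{y-x}^2,\qquad
  N(G)=\sum w_{xy}(\epsilon_y-\epsilon_x)\inner{G(x)}{y-x}.
\]
The Taylor remainder of $F$ on an edge is at most $Ch|y-x|$. Expanding the squares in Assumption \ref{training-ass} gives $\mathcal Q(G)\le2N(G)+Ch\,\mathcal Q(G)^{1/2}+\eta^2$, and hence
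\begin{equation}\label{Eq:Basic}
  \mathcal Q(G)\le4|N(G)|+Ch^2+2\eta^2.
\end{equation}

For any field $A$, the coefficient of $\epsilon_x$ in $N(A)$ is
\[
  -\inner{A(x)}{f_x}-\sum_yw_{yx}\inner{A(y)-A(x)}{y-x}.
\]
So a Fourier basis field $A$ of frequency $m\in\Z^d$ satisfies $\E[|N(A)|^2\mid X]\le C\sigma^2(1+|m|^2)(\nu+\beta)^2$. Expanding $G$ in its Fourier series and applying the Cauchy--Schwarz inequality, we obtain a bound in terms of a Sobolev norm,
\[
  |N(G)|\le Z\,\|G\|_{H^{d+1}},\qquad \E[Z^2\mid X]\le C\sigma^2(\nu+\beta)^2\sum_m(1+|m|^2)^{-d}.
\]
Thus $Z\to0$ in probability. Also $\|G\|_{H^{d+1}}\le C(1+\|G\|_2)$ by Assumption \ref{smooth-ass}.

Since $\|M(\phi)\|\le\sup|\phi|$, the Arzel\`a--Ascoli theorem shows that $M(\phi)$ converges uniformly over $\sup|\phi|+\mathrm{Lip}(\phi)\le1$. Applying this to products of coordinates of $G$ gives $\mathcal Q(G)\ge\|G\|_2^2/d-o(1)(1+\|G\|_2^2)$, where $o(1)$ tends to $0$ in probability. Now \eqref{Eq:Basic} yields $\|G\|_2^2\le o(1)(1+\|G\|_2^2)$. So $\|G\|_2\to0$, and then $\err\to0$ because the Lipschitz constant of $G$ is bounded.
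\end{proof}

\begin{remark}
If $G$ stays in a fixed finite-dimensional space of smooth fields, all norms of $G$ are equivalent, and the same proof gives $\err\lesssim\nu+\beta+h+\eta$.
\end{remark}

\section{Two examples}

\subsection{The standard weighting}

\begin{theorem}\label{Th:Standard}
The standard weighting is regular, and:
\begin{enumerate}
\item[(i)] if $d=1$, then $\nu\gtrsim n/k$;
\item[(ii)] if $d=2$, then $\nu^2\lesssim k^{-2}\log n+k^{-1}$, and $\nu^2\gtrsim k^{-2}\log n$ when $k\le\log n$;
\item[(iii)] if $d\ge3$, then $\nu\lesssim n^{1/d-1/2}$.
\end{enumerate}
Under Assumptions \ref{bias-ass}--\ref{training-ass}, $\err\to0$ in probability if and only if $d\ge3$, or $d=2$ and $k/\sqrt{\log n}\to\infty$.
\end{theorem}
\begin{proof}
We have $|D|/(nk)\to1$ in probability and in mean. The degree bound gives $\beta^2\lesssim1/n$. Let $T=|D|M(\phi)/(nk)$. Invariance under translations and signed permutations of the coordinates gives $\E T=\frac{\E|D|}{nk}\frac Id\int\phi$. Adding a point creates or destroys at most $Ck$ edges, so it changes $T$ by at most $C\sup|\phi|/n$. Regularity follows from the Poincar\'e inequality.

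\emph{Upper bounds.} Let $d\ge2$ and $r=(k/n)^{1/d}$. With high probability no two sample points are within $n^{-2}$ of each other. We have $|D||f_x|\le2\sum_y|y-x|^{-1}$, where $y$ ranges over the points joined to $x$. By \eqref{Eq:Ball}, two added points $x$ and $x+z$ are joined with probability at most $\psi(z)=C\exp(-c|z|^d/r^d)$, and adding a third point does not increase this. So $x$ is joined to both $x+z$ and $x+z'$ with probability at most $(\psi(z)\psi(z'))^{1/2}$. By the Mecke formula and Markov's inequality,
\[
  (nk)^2\nu^2\lesssim n^2\int_{|z|>n^{-2}}\frac{\psi(z)}{|z|^2}\,dz+n^3\Bigl(\int\frac{\psi(z)^{1/2}}{|z|}\,dz\Bigr)^2.
\]
The first integral is $O(\log n)$ for $d=2$ and $O(r^{d-2})$ for $d\ge3$. The second is $O(r^{d-1})$. This gives the upper bounds in (ii) and (iii).

\emph{Lower bound for $d=2$.} Let $W$ be the sum of $|y-x|^{-2}$ over ordered pairs of sample points with $n^{-0.95}\le|y-x|\le n^{-0.9}$. The Mecke formula gives $\E W=0.1\pi n^2\log n$ and $\mathrm{Var}\,W=O(n^{3.9})$. The expected number of these pairs with a third point within $n^{-0.7}$ of $x$ is $O(n^{-0.2})$. So with high probability, in every such pair $y$ is the nearest neighbor of $x$ and
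\[
  |D||f_x|\ge|y-x|^{-1}-Ckn^{0.7}\ge\tfrac12|y-x|^{-1}.
\]
Hence $\nu^2\ge W/(4|D|^2)\gtrsim k^{-2}\log n$.

\emph{Lower bound for $d=1$.} Fix $a>1$. The number of unordered pairs at distance at most $an^{-2}$ has mean $a$ and variance $a+o(1)$, so there is such a pair with probability at least $1-1/a-o(1)$. Next, $\Prob(\sum_{z\in X}|z|^{-1}>n^{3/2})\to0$: with high probability no $z$ has $|z|<n^{-5/4}$, and the remaining terms have expected sum $O(n\log n)$. By the Mecke formula, with high probability every such pair $x,y$ has $\sum_{z\ne x,y}|z-x|^{-1}\le n^{3/2}$. Then $|D||f_x|\ge n^2/a-2n^{3/2}$, which proves (i).

The last statement follows from Lemma \ref{Lm:Criterion}, passing to a subsequence when $k/\sqrt{\log n}\not\to\infty$.
\end{proof}

Thus for fixed $k$ in dimension two, the error eventually \emph{grows} with the sample, at least like $\sqrt{\log n}$. This growth is caused by very close pairs, which suggests changing the weights.

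\subsection{The Voronoi weighting}

Extend $X$ periodically to $\R^d$, and let $V_x$ be the Voronoi cell of $x$. Let $a_{xy}$ be the area of the facet shared by $V_x$ and the cell of the nearest copy of $y$. It is $0$ if there is no such facet, and facets have area $1$ when $d=1$. The \emph{Voronoi weighting} is
\[
  w_{xy}=\frac{a_{xy}}{S|y-x|}\quad\text{for }(x,y)\in D,\qquad S=\sum_{(x,y)\in D}a_{xy}|y-x|.
\]

\begin{theorem}\label{Th:Voronoi}
If $k\to\infty$, the Voronoi weighting is regular and $\nu\lesssim n^{1/d-1/2}e^{-ck}$. If $k\ge C\log n$, then $\nu=0$ with high probability.
\end{theorem}
\begin{proof}
Let $\tau_{xy}=(y-x)/|y-x|$, and let $m_{xy}$ be the centroid of the facet. Summing over all facets of $V_x$, the divergence theorem gives
\begin{equation}\label{Eq:Div}
  \sum a_{xy}\tau_{xy}=0,\qquad\sum a_{xy}(m_{xy}-x)\tau_{xy}^\top=|V_x|I,\qquad\sum a_{xy}|y-x|=2d|V_x|,
\end{equation}
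where the last identity is twice the trace of the second.

Let $R_x=\max_{z\in V_x}|z-x|$. If $R_x>s$, then one of $C$ fixed balls of radius $s/2$ is empty, so $\Prob(R_x>s)\le Ce^{-cns^d}$. Now choose $s$ so that a ball of radius $4s$ has volume $k/(2n)$. Call $x$ \emph{ordinary} if $R_x\le s$ and at most $k$ other points lie within $4s$ of $x$, and \emph{exceptional} otherwise. A point is exceptional with probability at most $Ce^{-ck}$.

If $x$ is ordinary, each Voronoi neighbor $y$ has $|y-x|\le2s$, so both $(x,y)$ and $(y,x)$ are in $D$. Then $f_x=0$ by \eqref{Eq:Div}. If $k\ge C\log n$, with high probability all points are ordinary. In any case $S|f_x|\le CR_x^{d-1}$, so the Mecke formula and the Cauchy--Schwarz inequality give
\[
  \E[S^2\nu^2]\le Cn\cdot n^{-2(d-1)/d}e^{-ck}.
\]
Likewise, the total volume $\theta$ of the exceptional cells has mean at most $Ce^{-ck}$. By \eqref{Eq:Div}, $2d(1-\theta)\le S\le2d$. This proves the bound on $\nu$.

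For regularity, \eqref{Eq:Div} gives $\beta^2\le(2d/S)^2\max|V_x|\to0$. Up to an error of at most $2d\theta\sup|\phi|$, the matrix $SM(\phi)$ equals the following sum over all oriented facets:
\[
  \sum a_{xy}\phi(x)(y-x)\tau_{xy}^\top=\sum a_{xy}(\phi(x)+\phi(y))(m_{xy}-x)\tau_{xy}^\top.
\]
Here we wrote $y-x=(m_{xy}-x)-(m_{xy}-y)$ and exchanged $x$ and $y$ in the second term. By \eqref{Eq:Div}, the right side is $2\sum_x\phi(x)|V_x|I+O(\mathrm{Lip}(\phi)\max R_x)$, which tends to $2I\int\phi$.
\end{proof}

For $d=2$, a point has six Voronoi neighbors on average. So a bounded number of pairs per point can cancel the noise. We now show that a bounded number of \emph{nearest} neighbors cannot.

\section{No weighting cancels the noise: A formal proof}

For a displacement $u:X\to\R^d$ and an edge $e=(x,y)$, define the \emph{stretch} and the norm
\[
  s_e(u)=\frac{\inner{u(y)-u(x)}{y-x}}{|y-x|^2},\qquad\|u\|^2=\sum_{x\in X}|u(x)|^2.
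\]
If $s_e(u)\ge1$ for all $e\in D$, then by \eqref{Eq:Parts} every weighting satisfies
\begin{equation}\label{Eq:Dual}
  1\le\sum w_{xy}\inner{u(y)-u(x)}{y-x}=-\sum_x\inner{u(x)}{f_x}\le\|u\|\,\nu.
\end{equation}
We will construct such a displacement with small norm. Around a large gap in the sample we pull all points inward, by an amount that decreases with the distance from the gap. This stretches every edge except those nearly tangent to spheres around the gap. Those edges form small clusters, and we dilate each cluster separately. A second displacement treats the rare regions where this construction is unavailable.

\subsection{The parameters}

Rescale the torus to have side $n^{1/d}$, so that $X$ has intensity $1$. Let $\kappa=Kk$, where $K$ is a sufficiently large constant depending only on $d$. Inequalities below are asserted for such $K$, uniformly in $k$. Put
\[
  q=6d+10,\qquad p=q\bigl(1+(q+5)(d+1)\bigr),\qquad\rho=\kappa^{q+5},\qquad t(r)=\kappa\log r,\qquad g(r)=e^{-t(r)^q}.
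\]
For $r\ge\rho$ we have $\kappa\le t(r)$ and $t(r)^{q+4}\le r$. Since $(t^q)'=q\kappa t^{q-1}/r$, it follows that
\begin{equation}\label{Eq:Slow}
  \frac{t(r')}{t(r)},\ \frac{g(r')}{g(r)}\in\Bigl[\frac12,2\Bigr]\qquad\text{whenever }r,r'\ge\rho\text{ and }|r'-r|\le t(r)^3.
\end{equation}

Assume that $k^p\le\log n$ and that $n$ is large. Define scales
\[
  \ell_0=\ell,\qquad\ell_{j+1}=2^j\lambda\ell_j,\qquad\lambda=240\,d\,4^d,\qquad H=\lceil\log_2(2\log n)\rceil,
\]
where $e^{\rho^{d+1}}\le\ell\le2e^{\rho^{d+1}}$. Then $\ell_H=n^{o(1)}$, so we can choose $\ell$ in this range such that $n^{1/d}/\ell_H$ is a large integer. Tile the torus by nested grids of closed cubes of sides $\ell_0,\dots,\ell_H$, called cubes of \emph{levels} $0,\dots,H$. Finally let $R=2d\ell$, and note that $t(7R)^3\le\ell$.

\subsection{Stretching the edges around a gap}

Take a point $o$ of the torus as the origin of local coordinates, and write $t_x=t(|x|)$. Call $o$ a \emph{seed} if:
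\begin{enumerate}
\item[(S0)] the ball $B(0,\rho)$ contains no sample point;
\item[(S1)] for every $z\in\Z^d$ with $\rho\le|z|\le6R$ and $|z|-t_z\ge\rho$, the ball $B(z,t_z)$ contains more than $k$ sample points;
\item[(S2)] for every $x\in X$ with $\rho\le|x|\le6R$, fewer than $t_x$ points $y\in X$ satisfy
\[
  |y|\ge\rho,\qquad|y-x|\le t_x^3,\qquad\bigl||y|-|x|\bigr|\le t_x^{-3d}.
\]
\end{enumerate}
In every cube of level $0$, fix $m=\lfloor\sqrt\ell/4\rfloor$ points at mutual distances at least $4\sqrt\ell$. Call the cube \emph{good} if one of them is a seed, and \emph{bad} otherwise. This depends only on the sample within distance $7R$ of the cube.

\begin{lemma}\label{Lm:Seed}
The probability that a cube of level $0$ is bad tends to $0$ as $K\to\infty$, uniformly in $k$.
\end{lemma}
\begin{proof}
The ball in (S1) has volume at least $t_z$. The region in (S2) has volume at most $Ct_x^{3(d-1)}t_x^{-3d}\le1$. So either condition fails at a given location of norm $r$ with probability at most $e^{-t(r)/3}=r^{-\kappa/3}$. Sum over $z$ and apply the Mecke formula to $x$. For $s\ge\rho$, the probability of a failure at some location of norm at least $s$ is then at most $Cs^{d+1-\kappa/3}\le s^{-2}$.

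Call $o$ a \emph{candidate} if (S0) holds and (S1), (S2) hold at all locations of norm at most $\sqrt\ell$. Conditions (S1) and (S2) involve only points outside $B(0,\rho)$, so they are independent of (S0). Hence $o$ is a candidate with probability at least $\frac12e^{-C\rho^d}$. This event depends only on the sample in $B(o,2\sqrt\ell)$, so the $m$ trials are independent. The probability that the cube is bad is therefore at most
\[
  \exp\bigl(-\tfrac m2e^{-C\rho^d}\bigr)+\frac m\ell,
\]
where the second term accounts for failures beyond radius $\sqrt\ell$. Both terms tend to $0$, since $\ell\ge e^{\rho^{d+1}}$.
\end{proof}

\begin{lemma}\label{Lm:Local}
For every good cube $Q$ of level $0$ there is a displacement $u_Q$, vanishing at distance more than $3R$ from $Q$ and bounded by $4R/g(R)$, such that $s_e(u_Q)\ge1$ for every edge $e$ that meets $Q$, and $s_e(u_Q)\ge-2^{-\kappa}$ for every edge $e$.
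\end{lemma}
\begin{proof}
Take a seed in $Q$ as the origin. Call an edge \emph{near} if it meets the closed ball $\overline B(0,3R)$.

\emph{Step 1: near edges are short.} Let $(x,y)\in D$ be near. If $|x|>4R$, the segment contains a point $z'$ with $|z'|=4R$ and $|z'-y|\ge R$. Then $B(x,|y-x|)$ contains $B(z',R)$, and hence a ball from (S1). This contradicts \eqref{Eq:Ball}, so $|x|\le4R$.

Choose $z\in\Z^d$ within $\sqrt d$ of $x+3t_x\,x/|x|$. Then $t_z\le2t_x$ and $|z|-t_z\ge|x|\ge\rho$, so (S1) applies to $z$. Since $B(z,t_z)\subseteq B(x,6t_x)$, we obtain from \eqref{Eq:Ball} and \eqref{Eq:Slow} that
\begin{equation}\label{Eq:Short}
  |y-x|\le6t_x\le12\min(t_x,t_y).
\end{equation}

\emph{Step 2: tangential edges form small clusters.} Call a near edge \emph{flat} if its endpoints satisfy
\[
  \bigl||y|-|x|\bigr|\le\min(t_x,t_y)^{-3d-2}.
\]
A \emph{cluster} is a connected component, possibly a single point, of the undirected graph on $X$ formed by the flat edges. It is \emph{active} if it contains a point of $\overline B(0,2R)$. In each active cluster fix such a point $a$, its \emph{root}.

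Let $t=t_a$. By induction on $j$, using \eqref{Eq:Slow} and \eqref{Eq:Short}, a path of $j\le t$ flat edges from $a$ ends at a point $y$ with
\[
  |y-a|\le24tj\le t^3,\qquad\bigl||y|-|a|\bigr|\le j(t/2)^{-3d-2}\le t^{-3d}.
\]
If the cluster had at least $t$ points, then at least $t$ points, counting $a$, would be reached by such paths. This contradicts (S2). So the cluster has fewer than $t$ points and lies within $24t_a^2$ of $a$. In particular, active clusters and all points joined to them lie in $B(0,3R)$.

\emph{Step 3: the displacement.} Let $\gamma_x=g(|x|)$ if $|x|\le3R$, and $\gamma_x=0$ otherwise. Put $u_0(x)=-\gamma_xx$. For a near edge with endpoints $x,y$,
\begin{equation}\label{Eq:Radial}
  \inner{u_0(y)-u_0(x)}{y-x}=\frac{\gamma_x-\gamma_y}2\bigl(|y|^2-|x|^2\bigr)-\frac{\gamma_x+\gamma_y}2|y-x|^2.
\end{equation}
The first term on the right is nonnegative, because $\gamma_x$ is a nonincreasing function of $|x|$.

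Put $u_1(x)=4\gamma_a(x-a)$ on the active cluster with root $a$, and $u_1=0$ outside active clusters. Step 2 and \eqref{Eq:Slow} give $|u_1(x)|\le768\gamma_xt_x^2\le\gamma_xt_x^3$. Let $u=u_0+u_1$.

\emph{Step 4: the stretches.} Let $e$ be a near edge, with endpoints named so that $|x|\le|y|$. There are three cases.

Suppose that $e$ is flat and lies in an active cluster with root $a$. Then $\gamma_x,\gamma_y\le2\gamma_a$, and \eqref{Eq:Radial} gives $s_e(u)\ge4\gamma_a-2\gamma_a\ge\gamma_x$.

Suppose next that $e$ is not flat and has an endpoint in an active cluster. Let $t=t_x$ and $\delta=|y|-|x|>t^{-3d-2}$. On the interval $[|x|,|y|]$ we have $-g'\ge\gamma_yt^{q-1}/|y|$, and moreover $|y|^2-|x|^2\ge\delta|y|$. So the first term on the right of \eqref{Eq:Radial} is at least
\[
  \tfrac12\gamma_yt^{q-1}\delta^2\ge\tfrac14\gamma_xt^5.
\]
Since $|y-x|\le12t$ and $|u_1(x)|+|u_1(y)|\le9\gamma_xt^3$, we obtain
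\[
  \inner{u(y)-u(x)}{y-x}\ge\gamma_x\bigl(\tfrac14t^5-144t^2-108t^4\bigr)\ge\gamma_x|y-x|^2.
\]
Again $s_e(u)\ge\gamma_x$.

Finally, suppose that neither endpoint is in an active cluster. Then $|x|>2R$ and $u_1$ vanishes at both endpoints, so $s_e(u)\ge-g(2R)$ by \eqref{Eq:Radial}.

Edges that are not near have $s_e(u)=0$. By \eqref{Eq:Short}, an edge that meets $Q$ has both endpoints in $\overline B(0,R)$. It therefore falls under one of the first two cases, with $\gamma_x\ge g(R)$. As $g(2R)/g(R)\le2^{-\kappa}$, the displacement $u_Q=u/g(R)$ has the required properties.
\end{proof}

\subsection{Stretching the remaining edges}

\begin{lemma}\label{Lm:Sparse}
There is a random displacement $v$ with $\E\|v\|^2\le Cn\ell^2$ such that $s_e(v)\ge-1/4$ for every edge. With probability at least $1-1/n$, it also satisfies $s_e(v)\ge3/4$ for every edge that meets no good cube of level $0$.
\end{lemma}
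\begin{proof}
Call a cube of level $j+1$ \emph{bad} if it contains two bad cubes of level $j$ at distance more than $28d\ell_j$, and \emph{good} otherwise. The status of any cube depends only on the sample within $7R=14d\ell$ of it. So the largest probability $\pi_j$ that a cube of level $j$ is bad satisfies $\pi_{j+1}\le(2^j\lambda)^{2d}\pi_j^2$. The numbers $\alpha_j=\lambda^{2d}4^{d(j+1)}\pi_j$ then satisfy $\alpha_{j+1}\le\alpha_j^2$, and $\alpha_0\le1/e$ by Lemma \ref{Lm:Seed}. Hence
\[
  \pi_j\le\exp(-2^j).
\]
In particular $\pi_H\le n^{-2}$, so with probability at least $1-1/n$ all cubes of level $H$ are good.

Let $P_r$ be the nearest point projection of $\R^d$ onto $\overline B(0,r)$, and let $r_j=30d\ell_j$. For $0\le j<H$, consider each good cube of level $j+1$ that contains a bad cube of level $j$, and let $z$ be the center of one such bad cube. All its bad cubes of level $j$ then lie in $B(z,r_j)$. To the good cube we attach the field
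\[
  x\mapsto P_{r_j}(x-z)-\frac{r_j}{\ell_{j+1}}P_{\ell_{j+1}}(x-z).
\]
It is Lipschitz, has norm at most $r_j$, and vanishes outside $B(z,\ell_{j+1})$, so it is well defined on the torus. Let $v$ be the sum of all these fields.

The map $P_r$ is $1$-Lipschitz, equals the identity on $B(0,r)$, and satisfies $\inner{P_r(y)-P_r(x)}{y-x}\ge0$. Therefore, at almost every point of a segment with unit direction $\tau$, the derivative along the segment of the $\tau$-component of the attached field is at least
\[
  \mathbf 1_{B(z,r_j)}-\frac{30d}{2^j\lambda}\mathbf 1_{\overline B(z,\ell_{j+1})}.
\]
For each $j$, a point lies in at most $4^d$ of the larger balls. So the negative terms add up to at most $4^d\cdot60d/\lambda=1/4$ in absolute value. If all cubes of level $H$ are good, every bad cube of level $0$ lies in a bad cube whose parent is good, and hence in one of the smaller balls. Integrating along an edge gives both bounds on $s_e(v)$.

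Finally, let $Q$ be a cube of level $0$. The fields with index $j$ contribute at most $C\ell_j$ to $\sup_Q|v|$. They contribute nothing unless a bad cube of level $j$ lies within $\ell_{j+1}$ of $Q$, which has probability at most $C2^{jd}\pi_j$. Therefore
\[
  \bigl(\E\sup_Q|v|^4\bigr)^{1/4}\le C\sum_j\ell_j\bigl(2^{jd}e^{-2^j}\bigr)^{1/4}\le C\ell.
\]
By the Cauchy--Schwarz inequality, $\E\bigl[|X\cap Q|\sup_Q|v|^2\bigr]\le C\ell^{d+2}$. Summing over the $n/\ell^d$ cubes completes the proof.
\end{proof}

\subsection{The main result}

We return to the torus of side $1$.

\begin{theorem}\label{Th:Main}
For every $d\ge1$ there are constants $p,C$ such that the following holds when $k^p\le\log n$. For large $n$, with probability at least $1-1/n$ there is a displacement $u$ with $s_e(u)\ge1$ for all $e\in D$, and it can be chosen so that $\|u\|\lesssim n^{1/2-1/d}e^{Ck^p}$. Consequently,
\[
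  \min_w\nu\gtrsim n^{1/d-1/2}e^{-Ck^p},
\]
where the minimum is over all weightings. For every $F$, every weighting and every network satisfying Assumption \ref{bias-ass},
\[
  \sup_{x\in U}|\widehat J(x)-J(x)|\gtrsim n^{1/d-1/2}e^{-Ck^p}.
\]
\end{theorem}
\begin{proof}
On the rescaled torus, let
\[
  u=2v+2\sum_{Q\text{ good, of level }0}u_Q.
\]
At most $C$ of the $u_Q$ are nonzero at the endpoints of a given edge. So the negative values among its stretches $s_e(u_Q)$ add up to at least $-C2^{-\kappa}\ge-1/4$. If $e$ meets a good cube of level $0$, Lemmas \ref{Lm:Local} and \ref{Lm:Sparse} give $s_e(u)\ge2(-\frac14+1-\frac14)=1$. Otherwise, on the event in Lemma \ref{Lm:Sparse}, $s_e(u)\ge2(\frac34-\frac14)=1$.

We have $t(R)\le2\kappa\rho^{d+1}$, so $t(R)^q\le Ck^p$, and
\[
  \E\|u\|^2\le Cn\ell^2+Cn\bigl(R/g(R)\bigr)^2\le ne^{Ck^p}.
\]
Dividing both the coordinates and $u$ by $n^{1/d}$ preserves the stretches and gives the first claim. The second follows from \eqref{Eq:Dual}, and the third from Lemma \ref{Lm:Lower}.
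\end{proof}

\begin{corollary}
Let convergence mean that $\err\to0$ in probability under Assumptions \ref{bias-ass}--\ref{training-ass}.
\begin{enumerate}
\item[(i)] For bounded $k$, some weighting yields convergence if and only if $d\ge3$. In that case the least possible imbalance has order $n^{1/d-1/2}$, and the standard weighting attains this order.
\item[(ii)] For $d=2$, some weighting yields convergence if and only if $k\to\infty$.
\item[(iii)] In every dimension, with high probability a weighting with $\nu=0$ exists if $k\ge C\log n$, and none exists if $k\le(\log n)^{1/p}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The negative statements follow from Theorem \ref{Th:Main}, applied in (ii) to a subsequence on which $k$ is bounded. The positive statements follow from Theorems \ref{Th:Standard} and \ref{Th:Voronoi} and Lemma \ref{Lm:Criterion}.
\end{proof}

\begin{remark}
For $d=1$, a direct argument completes Table \ref{Tb:Summary}. Place $\lfloor n/4k\rfloor$ consecutive blocks of length $4k$ on the rescaled circle. Independently and with probability at least $e^{-Ck}$, a block has more than $k$ points in each outer quarter and none between them. By \eqref{Eq:Ball}, no edge crosses the midpoint of such a block. If $k\le c\log n$, then with high probability every arc of length $e^{Ck}\log n$ contains such a midpoint, after enlarging $C$. Let $u(x)$ be the distance from $x$ back to the preceding one. All stretches equal $1$, so after scaling back, \eqref{Eq:Dual} gives $\nu\gtrsim\sqrt n\,e^{-Ck}/\log n$. This tends to infinity if $c$ is small.
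\end{remark}

\section{Conclusion and future work}

With noisy values and a fixed number of neighbors, the Jacobian matrix estimator converges in dimensions three and higher and fails to converge in dimensions one and two. No nonnegative weighting of the loss changes this, because a random nearest neighbor graph stays away from equilibrium. Training on Voronoi neighbors, with the facet weights, removes the obstruction in every dimension.

Our results are asymptotic, and the constants in Theorem \ref{Th:Main} are far from optimal. They concern uniform samples on a torus and losses built directly from the observed values, so they do not restrict methods that first smooth the data. We have located the number of neighbors needed for exact cancellation between two powers of $\log n$. Finding the correct power for $d\ge2$ remains open.

\end{document}
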